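# EXACT LINEAR PROGRAMS OF POLYLOGARITHMIC SIZE FOR DISCRETE CONTROL SYSTEMS WITH REAL OR GENERIC STABLE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed linear system with controls in a polytope, we describe the set of states attainable in $N$ steps exactly, using auxiliary variables and only $(\log N)^{C}$ linear inequalities. This is done for every system with real spectrum and for almost every stable system. The exponent $C$ depends on the system, and the coefficients are real numbers. Some restriction is necessary: for each $\varepsilon>0$ there is a stable system with one input that requires $N^{1-\varepsilon}$ inequalities. The method is to express the amount by which a control violates the maximum principle through a short list of nonnegative functions that does not depend on the adjoint vector.

We study the process

$$x(k+1)=Ax(k)+\varphi(u(k)),\qquad u(k)\in U\quad(k=0,\dots,N-1)\tag{1}$$

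in $\mathbb R^n$, with the criterion $F(x(N))$. Throughout, $\Omega=\varphi(U)$ is a convex polytope with vertex set $V$, $|V|\ge2$. The data $A,\Omega$ are fixed and $N$ is large.

Propoi ⁽¹⁾ replaced this problem by the minimization of $F$ over the set $R_N$ of attainable terminal states. He noted that linear or quadratic programming applies when $F$ is convex and piecewise linear or quadratic. Written stage by stage, the program has order $N$ constraints. We ask whether it has to be so large.

**Problem.** Estimate the least number $\operatorname{xc}(R_N)$ of inequalities in a system of linear equations and inequalities, in $x$ and auxiliary variables, whose solution set projects exactly onto $R_N$.

Equations are not counted, since they can be eliminated. Up to a translation, one such system serves for all $F$ and $x(0)$.

**Theorem 1.** *If some positive power of $A$ has only real eigenvalues, then for some $C=C(A,\Omega)$ and all large $N$*

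$$\operatorname{xc}(R_N)\le(\log N)^C.\tag{2}$$

**Theorem 2.** *For each $\Omega$, the bound (2) holds for almost every matrix $A$ of spectral radius less than one.*

**Theorem 3.** *For every $\varepsilon>0$ there are an orthogonal matrix $A_0$ and a segment $\Omega$ such that, for $A=\rho A_0$ with any $\rho>0$, we have $\operatorname{xc}(R_N)\ge N^{1-\varepsilon}$ for all large $N$.*

Descriptions of logarithmic size are known for regular polygons ⁽²˒³⁾. The closest earlier result is that of Bogomolov, Fiorini, Maksimenko and Pashkovich ⁽⁴⁾, who obtained a bound of the form (2) for the convex hull of the points $(k,k^2,\dots,k^n)$, $k\le N$. In our terms this is a single free trajectory of a chain of integrators. These constructions rest on reflection symmetries, which (1) generally lacks. For random polytopes of fixed dimension the size is of the order of the square root of the number of vertices ⁽⁵⁾. The spectral condition of Theorem 1 was used in ⁽⁶⁾ in deciding reachability.

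We use the factorization principle of Yannakakis ⁽⁷⁾ and multiply factorizations as in ⁽⁴⁾. Enclosing a group of vertices in a simple polytope, and letting distant groups share variables, are ideas of ⁽⁵˒⁸⁾. The comparison of Hamming distances along a circuit in Lemma 3 is due to Hrubeš ⁽⁹⁾.

Number the steps backward and regard a control as a *word* $w=(w_0,w_1,\dots)$ with letters in $\Omega$. We may take $x(0)=0$, so the terminal state is $x(w)=\sum A^kw_k$. For a terminal adjoint vector $p$ put

$$f_k(v)=(p,A^kv),\qquad S(w)=\sum_k\Big(\max_\Omega f_k-f_k(w_k)\Big).\tag{3}$$

We call $S$ the *loss*. By the lemma of ⁽¹⁾, it equals $\max_{R_N}(p,x)-(p,x(w))$. The vertices of $R_N$ come from *extremal* words, in which, for some $p$, each $w_k$ is the unique maximizer of $f_k$. Subwords of consecutive letters are again extremal. Counting the cells of a hyperplane arrangement shows that there are $O(\ell^n)$ extremal words of length $\ell$.

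Below, $c,C$ are positive constants depending on the system. *Few* means at most $(\log N)^C$, and $K$ denotes various numbers not exceeding $\exp((\log N)^C)$. We fix a power of two $M$ of order $(\log N)^3$.

Let $G$ be a function on a finite set, depending on parameters such as $p$. Write $G\succeq0$ if $G$ is a nonnegative combination of a list of few nonnegative functions, *the list being the same for all values of the parameters*. Write $G\succeq G'$ for $G-G'\succeq0$. Two rules will be used constantly.

(a) Few such relations, with a common bound on their lists, may be added, and boundedly many may be multiplied. The set may be divided into few classes, which are treated separately. The division and the list may be chosen from few possibilities according to the parameters.

(b) Let a function $g>0$ and a space of bounded dimension be chosen from few possibilities. If $G$ lies in this space and $|G|\le\gamma g$, then $\pm G\preceq C\gamma g$.

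For (b), take an Auerbach basis: $G/g=\sum\tau_ib_i$ with $|b_i|\le1$ and $|\tau_i|\le\gamma$. The functions $g(1\pm b_i)$ form the list.

To prove (2) it suffices to show that $S\succeq0$ on the extremal words. Indeed, let $y(w)$ be the vector of the listed functions. Take the affine hull of the points $(x(w),y(w))$ and impose $y\ge0$. The projection of this set contains $R_N$. It also satisfies every supporting inequality of $R_N$, because the representation of $S$ is an affine identity and persists on the hull.

We begin with functions of one variable. Fix finitely many distinct real numbers $a_i$ and a bound on degrees. For $L\ge1$ let $\mathcal E_L$ be the space of functions

$$h(t)=\sum P_i(t)e^{a_iLt}$$

with polynomial coefficients. It is invariant under translation. Let $Z(h)$ consist of the numbers $\operatorname{Re}z\pm\operatorname{Im}z$, for the roots $z$ of the nonzero $P_i$, and of the real points at which two nonzero terms have equal modulus. Its size is bounded, since a nonzero element of $\mathcal E_L$ has boundedly many real zeros.

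**Lemma 1.** *Let $\tau$ be large. On an interval of length $\ell\ge1$ at distance at least $\tau\ell$ from $Z(h)$, we have $h(t)=\gamma e^{a_iLt}(1+O(1/\tau))$ for some $\gamma$ and $i$.*

**Proof.** All roots are at distance at least $\tau\ell/\sqrt2$. Thus each $P_i$ varies by a factor $1+O(1/\tau)$ on the interval, and by a bounded factor within distance $\tau\ell/2$ of it. One term is the largest throughout this neighborhood. Comparison at its two ends shows that, on the interval, the other terms are smaller by a factor $O(e^{-c\tau})$. ∎

The next lemma reduces an inequality on a long interval to its values at individual points.

**Lemma 2.** *Let $I$ be an interval of at most $CN$ integers. Suppose that boundedly many functions $h\in\mathcal E_L$ satisfy $0\le h\le e^{CL}h'$, for every pair $h,h'$ of them, at all but boundedly many points of $I$. Then there are functions $\chi_e\succeq0$, common to all the $h$, such that*

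$$h\succeq\sum_{e\in I}h(e)\chi_e .$$

*The lists do not depend on the $h$ or on $e$. In particular, every $h\in\mathcal E_L$ that is nonnegative on $I$ satisfies $h\succeq0$.*

**Proof.** Discard zero functions. We may assume that $I=[0,J)$, with $J$ a power of two. Dyadic subintervals will be called *cells*. Let $Z$ consist of the excepted points and all the $Z(h)$. We use induction on the number $\nu$ of points of $Z$ within distance $MJ$ of $I$; this number is bounded. The case $J=1$ is trivial, and the case $\nu=0$ follows from Lemma 1 and (b).

Choose $e\in I$ nearest to one of these $\nu$ points. Let $d\ge1$ be the least power of two such that all of them lie within $d$ of $e$. If all were within $M\ell$ of a cell of length $\ell\le d/M^2$, they would be within $3(M+1)\ell<d/2$ of $e$. So the induction hypothesis applies to such cells. By (a), the assertion then holds on all cells of length at most $M^5d$.

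Put $D=M^2d$ and assume $J>M^3D$. Let $W$ be the union of the cell of length $D$ containing $e$ and its neighbors in $I$.

*Normalization.* Each root satisfies $|z-e|\le d$ or $|z-e|\ge MJ/\sqrt2$. Hence $P_i$ is a constant $\gamma_i$, times the product of $t-z$ over the near roots, times a further factor. This factor is $1+O(1/M)$ on $I$ and of order one for $|t-e|\le MJ/2$. On each side of $e$, one term of $h$ is the largest for $d<|t-e|<MJ$. Denote the corresponding exponents by $a_-$ and $a_+$.

Call a side *present* if it meets $I\setminus W$. On a present side the exponent is the same for all $h$. Otherwise some ratio $h/h'$ would change by $e^{cLD}$ over $D/2\le|t-e|\le D$, contrary to the hypothesis. If one side is absent, redefine its exponent so that $a_+-a_-=1$. Put

$$a=(a_-+a_+)/2,\qquad\psi(t)=h(t)e^{-aL(t-e)}.$$

We claim that either $\psi=\gamma(1+O(1/M))$ on $I$ with $\gamma>0$, or there is a positive increasing function $m$ such that, for $r\ge D/M$ and $t\in I$,

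$$\begin{gathered}m(Mr)\ge Mm(r),\qquad|\psi(t)|\le m(r)\ \text{ if }|t-e|\le r,\\ \psi(t)\ge cMm(r)\ \text{ if }t\notin W,\ |t-e|\ge Mr.\end{gathered}\tag{4}$$

Let $a_-=a_+$. Comparison at $e\pm MJ/2$ shows that the other terms contribute $O(|\gamma|/M)$ to $\psi$, where $\gamma$ is the coefficient of its main term. If this term has no near roots, the first alternative holds. If it has $k\ge1$ of them, take $m(r)=C|\gamma|r^k$.

Let $a_-\ne a_+$, and put $\Gamma=\max|\gamma_i|e^{a_iLe}$. Comparison at distance $2d$ from $e$ gives $|\gamma_i|e^{a_iLe}\ge\Gamma e^{-CLd}$ for the main term of each present side. If both sides are present, comparison at $e+D$ then gives $a_-<a_+$. Thus $\psi\ge\Gamma e^{cL|t-e|}$ off $W$, and $m(r)=\Gamma e^{CLr}$ satisfies (4).

*Folding.* If $t$ is congruent modulo $M^2D$ to a point of $W$, denote that point by $\pi t$. Consider the $H=\log_2(J/(M^2D))$ highest binary digits, and let $\theta(t)$ be the fraction of them in which $t$ and $\pi t$ agree. For other $t$ put $\theta(t)=0$. It is enough to prove

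$$\psi(t)\succeq\theta(t)\psi(\pi t).\tag{5}$$

For then $h(t)\succeq e^{aL(t-\pi t)}\theta(t)h(\pi t)$. The multiplier is $\succeq0$ and independent of $h$, and the lemma is already known on the cells of $W$.

Suppose first that $\psi=\gamma(1+O(1/M))$. Where $\pi t$ is undefined, (b) gives (5). Elsewhere fix the cell containing $\pi t$. Let $t_j$ take its digits below position $j$ from $t$ and the others from $\pi t$. The difference of the two sides of (5) is the sum of

$$\psi(t_{j+1})-\psi(t_j)+\psi(\pi t)/H$$

over the digits $j$ that disagree. On the class where digit $j$ disagrees, this expression equals $\gamma/H+O(\gamma/M)$. It lies in a fixed space of bounded dimension of functions of $t\bmod2^j$. So (b) applies.

Suppose now that (4) holds. Fix one of the $H$ digits. Put $g(t)=\psi(t)-\psi(\pi t)$ if $\pi t$ is defined and this digit agrees, and $g(t)=\psi(t)$ otherwise. By averaging over the digits, it suffices to prove $g\succeq0$. We have $g=0$ on $W$, and (4) gives $g=\psi(1+O(1/M))$ off $W$. The restriction of $g$ to any cell, moved to the origin, lies in one of few spaces of bounded dimension, since its definition involves only $\psi$ and conditions prescribing certain digits.

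Put $D_l=M^{3l}D$, and define $W_l$ like $W$ with $D_l$ in place of $D$. Let $G_l(t)=g(t')$ if $t\equiv t'\in W_l\pmod{M^2D_l}$, and let $G_l(t)=m(D_l/M)$ otherwise. Then $G_0\succeq0$, and $G_l=g$ once $D_l\ge J$.

To show that $G_{l+1}\succeq G_l$, group the cells of length $D_l/M^2$ by their position modulo $M^2D_{l+1}$. There are at most $M^7$ classes, of three kinds.

1. The class is not congruent to a cell of $W_{l+1}$. Then $G_{l+1}=m(M^2D_l)$, and $|G_l|\le2m(2D_l)=O(G_{l+1}/M)$.
2. It is congruent to a cell of $W_l$. Then $G_{l+1}=G_l$.
3. It is congruent to a cell of $W_{l+1}\setminus W_l$. By Lemma 1, $g$ is a positive exponential times $1+O(1/M)$ on that cell. Either $G_l=m(D_l/M)$ there, or the cell is at distance at least $(M^2-2)D_l$ from $e$. In both cases (4) gives $G_l=O(g/M)$.

Rule (b) applies in the first and third cases. Summation over $l$ proves the lemma. ∎

**Proof of Theorem 1.** The quantity $\operatorname{xc}$ is subadditive under sums of sets and does not increase under linear maps. We may therefore group the steps in blocks of fixed length and split off the nilpotent part, so that all eigenvalues $\lambda_i$ are positive. We may also take $N$ to be a power of two.

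Each difference $f_k(v)-f_k(v')$ has boundedly many changes of sign, so an extremal word has boundedly many switches. We prove by induction on $r$ that $S\succeq0$ on words over $V$ with at most $r$ switches, for every length $2^j\le N$. For $r=0$ there are only $|V|$ words.

For $r\ge1$, take the smallest cell $[tL,(t+1)L)$ containing both letters of every switch, and let $y$ be the part of $w$ in it. Each half of $y$ has fewer than $r$ switches. By (a) we may fix $L$, the first and last letters, and the set $V'$ of letters used. The word is then determined by $(t,y)$, and every letter of $V'$ occurs in $y$.

Use the exponents $\log\lambda_i$ and $0$, and degrees at most $n$. Let $\mathcal E$ be the restriction of $\mathcal E_1$ to the integers of $[0,L)$. For each $i$ choose an Auerbach basis $\{b\}$ of $\lambda_i^{-k}\mathcal E$, and let $\mathcal G$ consist of all functions $\lambda_i^k(2\pm b(k))$. They span $\mathcal E$, and each satisfies $\min g\ge\epsilon\sum_kg(k)$, where $\epsilon=e^{-CL}$.

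Associate with $y$ the functionals $z_v(f)=\sum_{k:\,y_k=v}f(k)$ on $\mathcal E$, for $v\in V'$. The point $z(y)=(z_v)$ belongs to the polytope

$$Q=\Big\{z:\ \sum_vz_v(f)=\sum_{k<L}f(k)\ \ (f\in\mathcal E),\quad z_v(g)\ge0\ \ (g\in\mathcal G)\Big\},$$

which has boundedly many vertices. The loss is a function $S(t,z)$ that is affine in $z$ and belongs to $\mathcal E_L$ in $t$.

Apply Lemma 1 with a large constant $\tau$. For all but boundedly many $t$, every difference $f_{tL+k}(v)-f_{tL+k}(v')$ lies, up to sign, in the cone of $\mathcal G$. For such $t$, the minimum of $S(t,\cdot)$ on $Q$ is attained by a constant word $y$. Hence $S(t,\cdot)\ge0$ on $Q$.

Shrink $Q$ toward the mean of its vertices by the factor $1-\epsilon$. The new polytope still contains $z(y)$, since all letters occur in $y$. At its vertices $q_i$, the functions $S(t,q_i)$ are nonnegative and within a factor $C/\epsilon$ of one another, for the same $t$. Write $z(y)=\sum\eta_i(y)q_i$ as a convex combination. Lemma 2 gives

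$$S=\sum_i\eta_i(y)S(t,q_i)\succeq\sum_e\chi_e(t)\,S(e,z(y)).$$

By (3), $S(e,z(y))$ is a nonnegative constant plus the losses of the two halves of $y$ for suitable adjoint vectors. These are $\succeq0$ by induction. ∎

With complex eigenvalues an extremal word may have order $N$ switches. We shall describe it by few bits, and use the stability of $A$ to absorb the factors $K$ in the following lemma. Write $\Delta(\sigma,\sigma^*)$ for the number of binary digits in which $\sigma$ differs from a parameter $\sigma^*$. Clearly $\Delta\succeq0$.

**Lemma 3.** *If a Boolean circuit with few gates computes $\beta(\sigma)$, then $\Delta(\beta(\sigma),\beta(\sigma^*))\preceq K\Delta(\sigma,\sigma^*)$. Suppose further that the circuit selects a sequence of few matrices from a list of few matrices of bounded order, and that all products of consecutive factors have norm at most $K$. Then each entry $G$ of the full product satisfies*

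$$\pm(G(\sigma)-G(\sigma^*))\preceq K\Delta(\sigma,\sigma^*).\tag{6}$$

*For integers $T,e\in[0,CN]$ we have $\Delta(T,e)\preceq K(T-e)^2$ and $(T-e)^2\preceq K\Delta(T,e)$.*

**Proof.** The output of a gate disagrees only if an input does. This is a relation $\preceq$ involving four classes, and adding these relations with suitable weights gives the first assertion.

For (6), replace the factors one at a time. Each resulting term vanishes unless that factor disagrees, and (b) bounds it when it does.

Finally let $t_l=(T\bmod2^l)-(e\bmod2^l)$. If digit $l$ agrees, then $t_{l+1}=t_l$. If not, $t_{l+1}^2\succeq1$ by Lemma 2. So $t_l^2$ and the indicator of disagreement are both $\preceq CN^2t_{l+1}^2$, and we iterate. For the converse, expand one factor $T-e$ in digits and bound the other by (b). ∎

**Proof of Theorem 2.** Take one eigenvalue $\lambda_j=\rho_je^{2\pi i\theta_j}$ from each conjugate pair, together with the real eigenvalues. Call these *modes*, and let $\xi_j$ be left eigenvectors. Almost every stable $A$ satisfies the following conditions.

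1. The eigenvalues are simple, and the $\rho_j$ are distinct and lie in $(0,1)$.
2. For nonreal modes, the distance from $k\theta_j$ to the integers is at least $c/(k\log^2(k+1))$ for $k\ge1$. For two such modes, $1,\theta_j,\theta_{j'}$ are rationally independent.
3. Each $\xi_j$ is injective on $V$. For a nonreal mode, no three points of $\xi_j(V)$ are collinear.

The second follows from the Borel–Cantelli lemma, and the third from the fact that no three vertices of $\Omega$ are collinear.

Place the origin at the mean of $V$ and continue all words by zeros. For $p\ne0$ write

$$f_k(v)=\sum_j\operatorname{Re}\big(b_j\lambda_j^k\xi_j(v)\big),\qquad a_j(k)=|b_j|\rho_j^k,\qquad E(k)=\max_ja_j(k).$$

*Extremal words.* The optimal word of a single real mode has period at most two; we call such words *periodic*. For a single nonreal mode the optimal letter is $v_r$ when $k\theta_j\in[\alpha^0_r,\alpha^0_{r+1})$ modulo one. Here the $v_r$ are fixed, and the *cut points* $\alpha^0_r$ are a rotation of a fixed configuration. Any other vertex loses at least $c\,a_j(k)$ times the distance from $k\theta_j$ to the cut points. Near a cut point, all but the two adjacent vertices lose at least $c\,a_j(k)$.

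Approximate $\theta_j$ within $O(N^{-20})$ by a reduced fraction $\tilde\theta$ whose denominator is a power of two of order $N^{20}$. The *coding* $B_\alpha$ is defined by the same rule from $\tilde\theta$ and cut points $\alpha$. These have the same denominator and are close to a rotation of the fixed configuration.

Put $\delta_l=2^{-l}/M$, for $2^l\le4N$. By condition 2, any $2^l$ consecutive points $k\tilde\theta$ are more than $\delta_l$ apart. Using continued fractions, any $c2^l$ consecutive points are $M2^{-l}$-dense. The first fact lets us round each cut point, up or down, to a multiple of $\delta_l$ without changing $B_\alpha$ on $[0,2^l)$. Denote such a rounding by $\alpha^{(l)}$.

Call a word *foreign* to mode $j$ if it is a coding of another mode, or a periodic word other than the optimal word of $j$. The zero word is included. By Kronecker's theorem, a foreign word loses at least $c\,a_j$ in mode $j$ during any $C_0$ consecutive steps, for a constant $C_0$.

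Consider an extremal word and a vector $p$ that produces it. Outside boundedly many gaps of length $O(\log N)$, one amplitude exceeds the others by a factor $N^{10}$, and each mode does so on a single interval. There the word is periodic or a coding. Indeed, it can deviate from the optimal word of a nonreal mode only within $O(N^{-10})$ of a cut point. This happens at most once for each cut point, and is accounted for by moving that point.

Add the intervals shorter than $C_0$ to the gaps, and merge periodic pieces when nothing between them breaks the period. The word now consists of boundedly many *pieces*: gaps, periodic words and codings. Within $O(\log N)$ steps after a periodic piece, some letter breaks its period. Within $O(\log N)$ steps after a coding there are $C_0$ consecutive letters of a word foreign to its mode.

For an integer $\nu\in[0,N]$ put $\Psi(w)=\sum_{k<\nu}\max f_k-(p,x(w))$. We prove by induction on $m$ that, on the words formed by the last $m$ pieces of extremal words,

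$$\Psi(w)+K_mE(0)(|w|-\nu)^2\succeq0.\tag{7}$$

Here $|w|$ is the length and $p,\nu$ are parameters. The theorem is the case $|w|=\nu=N$. For $m=0$ the assertion is clear.

Let the first piece have length $T$, and let $w'$ be the rest. Fix a power of two $L$ with $L\le T<2L$. If $\nu<L$, then $(|w|-\nu)^2\succeq1$ and (7) follows from (b). So let $\nu\ge L$.

Let $\Lambda$ be a large power of $\log N$, to be chosen last. If $L\le\Lambda$, there are few possible first pieces. Having fixed one, we apply the induction hypothesis if $\nu\ge T$, and the preceding argument otherwise. Assume therefore that $L>\Lambda$. Fix the periodic word, or the mode of the coding, that forms the first piece. Let $B$ be its continuation to $[0,4L)$.

*Determination of the phase.* Let $B=B_\alpha$. Put $2^{l_1}=4L$ and $\delta=\delta_{l_1}$; we may assume $\alpha=\alpha^{(l_1)}$. Let $\alpha^0$ be the cut points of $p$ in this mode, with any rotation if its amplitude is zero.

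Choose $2^{l_0}$ of the order of a large power of $\log N$. For $l_0+4\le l\le l_1$, let $\pi_l$ be the vector nearest to $\alpha^0$ that is congruent to $\alpha^{(l)}$ modulo $M^4\delta_l$. For $l_0\le l<l_0+4$ put $\pi_l=\alpha^{(l)}$. For each $l$ there are few classes on which $\pi_l$ is constant. Put $\Delta_l=\Delta(\alpha^{(l)},\pi_l)$. Let $g_l=1$ if $\pi_l$ is farther than $M^3\delta_l$ from $\alpha^0$, and $g_l=0$ otherwise.

The difference $\alpha^{(l+4)}-\alpha^{(l)}$ takes boundedly many values, and it equals $\pi_{l+4}-\pi_l$ when $g_l=0$. Lemma 3 gives $\Delta_{l+4}\preceq K(\Delta_l+g_l)$. By iteration,

$$\Delta_l\preceq K\sum_{l_0\le l'\le l-4}g_{l'},\tag{8}$$

with $K$ independent of $l_0$.

Estimate (6) applies to the sums

$$z(\alpha,k_1,k_2)=\sum_{k_1\le k<k_2}A^{k-k_1}B_\alpha(k).$$

To see this, note that $B_\alpha(k)$ is a linear combination of sequences $y_k=\lfloor k\tilde\theta-\alpha_r\rfloor$. The triple formed by $A^{k-k_1}$, $y_kA^{k-k_1}$ and the partial sum of the latter is updated by one of two linear maps, according to the increment of $y_k$. Products of these maps are polynomially bounded. The increments form a subword of a fixed periodic mechanical word of slope $\tilde\theta$. Euclid's algorithm builds two periods of that word by few concatenations ⁽¹⁰⁾. So each subword is a concatenation of few of the intermediate words, and these can be found in time polynomial in $\log N$. By binary expansion, (6) also applies to such sums for periodic words, and to $A^{T-L}$, $e^{2\pi i\theta_jT}$ and $e^{2\pi i\alpha_1}$.

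Let $S_l(\alpha)$ be the loss of $B_\alpha$ on $[2^{l-1},2^l)$, where $l_0\le l\le l_1-3$. Then

$$S_l(\alpha)\succeq S_l(\pi_l)-KE(2^{l-1})\Delta_l,\qquad S_l(\pi_l)\ge N^{-2}E(2^l)g_l.$$

The first relation is (6). For the second, take $c2^l$ consecutive steps on which one amplitude exceeds the others by a factor $N^{10}$. If it belongs to another mode, our word is foreign to that mode. Otherwise, if $g_l=1$, the rules with cut points $\pi_l$ and $\alpha^0$ disagree on an arc of length $cM^22^{-l}$. The orbit visits this arc at distance at least $2^{-l}$ from the cut points, which gives the bound.

Add these relations and use (8). Since $E$ decays exponentially, the negative terms are absorbed when $2^{l_0}$ is large. Write $\alpha^*=\pi_{l_1}$ and $\Delta=\Delta(\alpha,\alpha^*)$, and fix a class on which $\alpha^*$ is constant. We have proved that

$$\text{the loss of }B\text{ on }[0,L/2)\text{ is }\succeq E(L/4)\,\Delta/K.\tag{9}$$

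For large $\Lambda$ this absorbs every error of the form $KE(L/2)\Delta$ below, and we omit such errors. For periodic $B$ there is no $\alpha$, and we put $\Delta=0$.

Let $B^*$ be $B$ with $\alpha^*$ in place of $\alpha$, and let $s$ be its loss on $[L/2,\infty)$. Put $\kappa=\sum_{k\ge\nu}\max f_k=O(E(\nu))$. By (6) and (9), we may replace $\Psi$ in (7) by

$$s-\kappa+\big(p,A^T(z(\alpha,T,4L)-x(w'))\big).\tag{10}$$

For $e\in[L,2L)$, let $\Psi_e(w')$ be (10) with $(\alpha^*,e)$ substituted for $(\alpha,T)$, and put $t=T-e$. Then

$$\Psi_e+K\big(E(e)+E(\nu)\big)\big(t^2+(|w|-\nu)^2\big)\succeq0.\tag{11}$$

Indeed, $(|w'|-\nu+e)^2\preceq2t^2+2(|w|-\nu)^2$ by Lemma 2. If $e\le\nu$, then $\Psi_e$ is a nonnegative constant plus the function $\Psi(w')$ for the parameters $(A^e)^{\top}p$ and $\nu-e$, so the induction hypothesis applies. If $e>\nu$, then $\Psi_e\succeq-CE(\nu)$ and $(|w'|-\nu+e)^2\succeq1$.

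*Determination of the length.* Let $G$ be a large constant multiple of $\log N$. Suppose first that $B$ is a coding and that, for some $k\in[T,T+G)$, the point $k\tilde\theta$ is within $M^5\delta$ of a cut point $\alpha_r$. Fix $r$, $k-T$ and the interval of length $\delta$ containing $k\tilde\theta-\alpha_r$; there are few choices. Then $k\in[0,4L)$ is determined by $\alpha$. It can be found in polynomial time from an integer program in two unknowns ⁽¹¹⁾.

Thus a circuit with few gates computes $T$ from $\alpha$, and we may confine its output to $[L,2L)$. Let $e$ be its output at $\alpha^*$. By Lemma 3, $t^2\preceq K\Delta$, and replacing (10) by $\Psi_e$ costs $KE(L)\Delta$. So (11) proves (7) on these classes.

For the remaining words, write (10) as

$$s-\kappa+\sum_j\rho_j^TF_j(w),\qquad\pm F_j\preceq C|b_j|.$$

Call a mode *good* if $B$ is its coding or its optimal periodic word. We may assume that

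$$F_j\succeq\epsilon|b_j|\quad\text{for good }j,\tag{12}$$

where $\epsilon=N^{-C}$ does not depend on $G$. Indeed, $\rho_j^TF_j$ is the difference of the losses of $w$ and $B$ in mode $j$ from time $T$ on. For a good real mode, $w$ breaks the period within $O(\log N)$ steps, while $B$ loses nothing before time $4L$.

For a good nonreal mode, first replace $b_j$ by $b_je^{2\pi i(\alpha_1^*-\alpha_1)}$, at the cost $KE(L)\Delta$. The first cut point becomes $\alpha_1+(\alpha_1^0-\alpha_1^*)$, and the bracket has modulus at most $M^4\delta$. So the new $F_j/|b_j|$ is a nonnegative combination, of total weight between 1 and 2, of the two functions corresponding to the first cut points $\alpha_1\pm M^4\delta$. These functions do not depend on $p$. For both of them $B$ is optimal on $[T,T+G)$, since the previous case is excluded, while $w$ contains a foreign stretch there. This gives (12).

Put $\kappa'=CE(\nu)\ge2\kappa$ and

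$$\hat E(k)=\max\Big(s+\kappa',\ \max_{j\text{ good}}a_j(k)\Big).$$

Then $E\le C\hat E$ on $[L/2,3L]$. For within a bounded distance after any $k$ there are $C_0$ steps on which one amplitude exceeds the others by a large constant factor. Either that mode is good, or $B^*$ is foreign to it and $s\ge cE(k)$.

Call an integer of $[L,2L)$ *exceptional* if it is within $G$ of a break of the piecewise linear function $\log\hat E$. For nonexceptional $T$, for $1\le\tau\le N^2$, and for any numbers $F_j$ in the ranges just found,

$$s-\kappa+\sum_j\rho_j^TF_j+\kappa'\tau(T-\nu)\ge\epsilon\hat E(T)/4.\tag{13}$$

To check this, note that $\hat E$ is a single exponential or a constant on $[T-G,T+G]$. Comparison at the two ends shows that the modes that are not good contribute $O(e^{-cG}\hat E(T))$. If a good mode attains $\hat E(T)$, then $\kappa'$ is equally small and (12) suffices. If the constant attains it and $T\le\nu$, then $\kappa'\le CE(T)$ is again this small, and the term $s$ suffices. If $T>\nu$, use $s-\kappa+\kappa'\ge(s+\kappa')/2$.

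There are few exceptional points, and their differences have few prime factors. So we can choose a prime $q$, above any prescribed power of $\log N$ and below another, that puts them in different residue classes. Fix $T$ modulo $q$. Since

$$T-\nu\preceq|w|-\nu\preceq(|w|-\nu)^2,$$

the second term of (7) pays for adding $\kappa'(T-\nu)$ or $\kappa't^2(T-\nu)$ to (10).

Suppose that the class has no exceptional point, and take $\tau=1$. With each $F_j$ at an end of its range, the left side of (13) is $\succeq0$ by Lemma 2, applied in $\mathcal E_q$. Multilinear interpolation has weights $\succeq0$, so the same holds for the actual functions $F_j(w)$. This proves (7).

Otherwise let $e$ be the exceptional point. Let $\mu$ be the geometric mean of the two bases of $\hat E$ that meet at a break near $e$. Convexity of $\log\hat E$ gives

$$\hat E(T)\ge N^{-C}e^{c|t|}\mu^t\hat E(e).\tag{14}$$

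Take $\tau=t^2$, and subtract from the left side of (13) the expression

$$\mu^t\Big(s-\kappa+\sum_j\rho_j^eF_j+K'\hat E(e)t^2\Big).\tag{15}$$

The result vanishes at $t=0$. By (13) and (14), it is nonnegative on the rest of the class if $q$ is large compared with $\log(NK')$. As before, it is therefore $\succeq0$.

By Lemma 3, the bracket in (15) is

$$\succeq\Psi_e+(K'-K)\hat E(e)t^2-K\hat E(e)\Delta.$$

Moreover $\mu^t\hat E(e)\preceq N^CE(L/2)$ by (14) and (b). So the last term is absorbed by (9), and (11) yields (7) for large $K'$. The quantities are chosen in the order $K_{m-1},K',q,\Lambda,K_m$. Since $m$ is bounded, the theorem is proved. ∎

It remains to show that "almost every" cannot be replaced by "every".

**Proof of Theorem 3.** Fix an integer $h>7/\varepsilon$ and put

$$\sigma_j=\frac1{h(8h^2)^j}\quad(0\le j\le h),\qquad q=1/\sigma_h,\qquad g=N^{-1/h},\qquad t_j=gN^{\sigma_j}.$$

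For almost every $\theta$ in the torus of dimension $m=9hq$, the points $k\theta$, $0\le k<N$, are at least $cN^{-2/m}$ apart. Evaluate at $k\theta$ an orthonormal basis of the real trigonometric polynomials of degree at most $2h$ in each variable, and normalize to obtain a unit vector $y_k$. Each $y_k$ is at distance at least $N^{-1/q}$ from the span of any $2h-1$ others. Indeed, a product of factors $\sin^2\pi(x_i-k'\theta_i)$ vanishes at the other points and is at least $cN^{-8h/m}$ at $k\theta$.

Take as state space the dual of the space of trigonometric polynomials of degree at most $4hq$ in each variable. Let $A_0$ be translation by $\theta$, and let $\Omega$ be the segment between plus and minus evaluation at zero. For each vector $b$ there is a $p$ for which the word with a single plus sign, in place $k$, has loss $2\rho^k(b,y_k)^{2q}$. By Farkas' lemma, applied as in ⁽⁷⁾,

$$(b,y_k)^{2q}=\sum_{i=1}^ru_i(k)v_i(b),\qquad u_i,v_i\ge0,\quad r\le\operatorname{xc}(R_N)+1.\tag{16}$$

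For a set $X$ of indices put

$$Y_X=\{|b|\le1:\ |(b,y_k)|\ge g\ \text{ for all }k\in X\},\qquad n_j(b)=\#\{k\in X:\ |(b,y_k)|\le t_j\}.$$

We claim that

$$\int_{Y_X}n_h(b)\,db\le CN^{5/h}.\tag{17}$$

Fix $j<h$ and put $d=(8h^2)^{j+1}$. Add to the indicator of $[-t_{j+1},t_{j+1}]$ a polynomial restricted to $(-g,g)$, so that all moments of order less than $d$ vanish. The resulting function $\eta$ satisfies $|\eta|\le C(t_{j+1}/g)^d=CN^{1/h}$.

Divide the space into cubes of diameter $t_j/2$. For one cube, let $X'$ consist of those $k\in X$ for which $|(b,y_k)|\le t_{j+1}$ somewhere on it. On the cube we have $|X'|\le n_j(b)$. On its intersection with $Y_X$, the sum $D(b)=\sum_{k\in X'}\eta((b,y_k))$ equals $n_{j+1}(b)$.

Average $D^{2h}$ against the Gaussian measure of standard deviation $t_j$ centered in the cube. There are $O(|X'|^h)$ terms in which every index is repeated, and each is $O(N^2)$. If some index $k$ occurs once, condition on the other scalar products. Then $(b,y_k)$ is Gaussian with standard deviation at least $t_jN^{-1/q}$. Taylor expansion of its density bounds the term by

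$$CN^2\big(t_{j+1}N^{1/q}/t_j\big)^d\le CN^{2-2h}.$$

Hence the mean of $D^{2h}$ over the cube is at most $CN^2|X'|^h$. By Markov's inequality, $n_{j+1}\le N^{2/h}n_j^{1/2}$ on $Y_X$ outside a set of measure $O(N^{-2})$. Iteration gives $n_h\le N^{4/h+2^{-h}}\le N^{5/h}$ outside such a set, and (17) follows.

In (16) assume $r\le N$ and normalize $\max u_i=1$, so that $v_i\le1$ on the unit ball. Consider the pairs $(k,b)$ with $|b|\le1$ and $t_h/2\le|(b,y_k)|\le t_h$. Their total measure is at least $cN^{1-1/h}$. For each pair, some $i$ satisfies

$$u_i(k)v_i(b)\ge(t_h/2)^{2q}/N\ge2g^{2q}.$$

Take the least $l\ge0$ such that $X=\{u_i\ge2^{-l}\}$ contains $k$. Then $l=O(\log N)$, and (16) gives $b\in Y_X$. Summing (17) over $i$ and $l$, we obtain $cN^{1-1/h}\le CrN^{5/h}\log N$. The theorem follows. ∎

Thus, under the conditions of Theorems 1 and 2, the optimal value and terminal state for a convex piecewise linear or quadratic criterion are given exactly by a program with polylogarithmically many constraints. For some systems with many equally damped oscillations, the stage-by-stage description of $R_N$ is nearly the smallest possible. These statements concern the number of constraints; we claim nothing about the precision of the coefficients or the time needed to compute them. Replacing $A$ by $A^{-1}$ extends Theorem 2 to matrices with all eigenvalues outside the unit circle. We have not settled the generic case in which there are nonreal eigenvalues and the spectrum lies on both sides of the circle.
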